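Claude

*Autonomous unpublished manuscript*

UNDECIDABILITY OF DUALITY AND OF THREE–VARIABLE IMPLICATION FOR CONDITIONAL INDEPENDENCE RELATIONS

Keywords: Conditional independence, Duality, Markov chains, Ascending and descending relations, Gaussoids, Word problem

ABSTRACT

We consider finite systems of random variables, each taking finitely many values, with no bound fixed on the number of values. We prove that no algorithm decides, from a rational probability table, whether the dual of its conditional independence relation is probabilistically representable. The implication problem is shown to be undecidable already for statements "x is independent of z given y" about three single variables, also within strictly positive distributions. Finally, take any set of inference rules on three variables which permits one variable to be independent of a dependent pair. We show that it forces the relations to be ascending, or forces them to be descending, or leaves their representability undecidable.

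1 INTRODUCTION

For a finite set $N$ let $\mathcal R(N)$ consist of the triples $(x,y|K)$ with distinct $x,y\in N$ and $K\subset N-\{x,y\}$. The order of $x,y$ is immaterial, and braces around singletons are omitted. We call $|K|$ the *order* and $\{x,y\}\cup K$ the *support* of the triple. A *relation* is a subset of $\mathcal R(N)$.

All random variables take finitely many values. For a system $\xi=(\xi_x)_{x\in N}$ put
$$[\xi]=\{(x,y|K)\in\mathcal R(N);\ \xi_x\perp\xi_y\,|\,\xi_K\}.$$
The system is *strictly positive* if every combination of values has positive probability.

**Definition 1.** *A relation $\mathcal K$ is p–representable if $\mathcal K=[\xi]$ for some $\xi$. It implies a triple $t$ if $\mathcal K\subset[\xi]$ always entails $t\in[\xi]$. Its dual $\mathcal K^\rceil$ consists of the triples*
$$(x,y|K)^\rceil=(x,y\,|\,N-(\{x,y\}\cup K)),\qquad (x,y|K)\in\mathcal K .$$

Matúš (1992) gave finite lists of axioms for two classes of p–representable relations. These are the ascending relations, in which a condition $K$ may always be enlarged, and the descending ones, in which it may always be reduced. His theorems cover the unconditional and the fixed–context problems, cf. also Geiger, Paz, Pearl (1991) and Geiger, Pearl (1993). Duality exchanges the two classes and preserves representations by linear matroids, and he asked whether it preserves p–representability in general.

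It does not, as can be read off the classification for four variables (Matúš (1999), Studený (2021)). Duality also fails for limits of entropy functions (Kaced (2018), Csirmaz (2020)). These results leave open which relations do have a representable dual.

The general implication problem is undecidable by Li (2023), who built on Herrmann (1995), and by Kühne, Yashfe (2022). It remains so for two Bayesian networks (Li (2024)). These proofs encode algebra by functional dependences and use statements about groups of variables. They do not cover the triples of order one, which are the first step beyond unconditional independence. For such triples Studený (1992) excluded a finite axiomatization, whereas Chvátal, Matúš, Zwólš (2016) and Matúš (2018) obtained effective descriptions of related patterns for two–valued variables.

We prove three results.

- Representability of the dual is undecidable even when a representation of the relation itself is given (Theorem 3).
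- Implication among triples of order one is undecidable (Theorem 2).
- Under one mild assumption, rules on three variables make representability decidable only by forcing one of the two cases solved by Matúš (Theorem 4).

All three come from one construction. The statement $(x,z|y)$ makes the transition matrix from $x$ to $z$ factor through $y$, so we read it as a rule $xz\sim xyz$ for rewriting words (section 2). Such rules simulate a Turing machine (section 3). Binary matroids then leave only a single triple in doubt (section 4), and on the dual side five random variables exclude this triple whatever the machine does (section 5). The consequences are drawn in sections 6 and 7.

We use three facts from Matúš (1992), sections 3, 4 and 6.

(M1) Pairing two independent systems $\xi,\eta$ gives a system with the relation $[\xi]\cap[\eta]$.

(M2) Call $\xi$ *binary linear* if every $\xi_x$ is a linear functional of one uniform vector over $GF(2)$. For such $\xi$, the dual matroid gives a binary linear system with the relation $[\xi]^\rceil$.

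(M3) An ascending (descending) relation is p–representable if and only if it is an *ACI*–relation (*DCI*–relation). Each of these notions is defined by three explicit axioms.

2 SCHEMES AND THEIR WORDS

A *link* is a word $xyz$ of three distinct elements of $N$. It has the *middle* $y$, the *span* $\{x,z\}$ and the *arcs* $x\to y$, $y\to z$, $x\to z$. Links are grouped into *blocks* of two kinds.

- A *triangle* is a set $\{x,y,z\}$ with one link $xyz$. It carries the triple $(x,z|y)$.
- A *fork* is a four–element set $\{x,p,y,y'\}$ with the two links $xpy$, $xpy'$, or with the two links $ypx$, $y'px$. It carries the triples
$$(x,y|p),\quad (x,y'|p),\quad (x,y|p\cup y'),\quad (x,y'|p\cup y),$$
which together say that $\xi_x\perp(\xi_y,\xi_{y'})\,|\,\xi_p$.

**Definition 2.** *A scheme on $N$ is a family of blocks in which two different blocks share at most two elements and no two arcs are opposite. Its relation $\mathcal K$ consists of the triples carried by the blocks. By $\mathcal K^1$ we denote the set of triples of order one in $\mathcal K$.*

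Thus every triple of $\mathcal K$ has its support in a block. Its pair is the span of a link whose middle lies in its condition.

Two nonempty words over $N$ are *equivalent*, written $\sim$, if one arises from the other by repeatedly replacing a factor $xz$ by $xyz$, or conversely, where $xyz$ is a link. Here a factor is a nonempty string of consecutive letters. Equivalence preserves the first letter, the last letter, and the property of being a walk along arcs. The class of a word $f$ is denoted by $[f]$, and mutual information by $I$.

**Lemma 1.** *Let $\mathcal K^1\subset[\xi]$. If a word $uv$ is equivalent to a word with the factor $u'v'$, then $I(\xi_u;\xi_v)\le I(\xi_{u'};\xi_{v'})$.*

Proof: Discard the values of probability zero, and let $P_{xy}$ be the transition matrix from $\xi_x$ to $\xi_y$. Every link $xyz$ gives $P_{xz}=P_{xy}P_{yz}$. Hence the product of the transition matrices along a word depends only on its class.

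For a word $x_0\dots x_n\sim uv$ take the Markov chain $\eta_0,\dots,\eta_n$ which starts with the law of $\xi_u$ and has the transitions $P_{x_sx_{s+1}}$. Every pair $(\eta_s,\eta_{s+1})$ has the law of $(\xi_{x_s},\xi_{x_{s+1}})$, and $(\eta_0,\eta_n)$ has the law of $(\xi_u,\xi_v)$. The assertion is now the data processing inequality. □

The next proof combines two known devices. One is the finite nilpotent quotient of a semigroup, cf. Gurevich (1966) and Gurevich, Lewis (1984). The other is the perturbation of a uniform distribution, which Matúš (2018) used with numbers where we use matrices.

**Lemma 2.** *If $u\to v$ is an arc and the class $[uv]$ is finite, then there is a strictly positive system $\xi$ with $\mathcal K\subset[\xi]$ in which $\xi_u,\xi_v$ are dependent.*

Proof: Let $\mathcal F$ be the finite set of the classes of all factors of words in $[uv]$. A word equivalent to such a factor is again such a factor, since it can be substituted for it. So every class $[f]\in\mathcal F$ is finite. Let $\ell[f]$ be the greatest length of its words.

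For an arc $x\to y$ and $0<\varepsilon<1$ define a matrix $T_{xy}$ indexed by $\mathcal F$ as follows. If $f$ ends with $x$ and $[fy]\in\mathcal F$, the entry in row $[f]$ and column $[fy]$ is $\varepsilon^{\ell[fy]-\ell[f]}$. All other entries vanish. Every entry is at most $\varepsilon$, because $\ell[fy]>\ell[f]$. The row $[u]$ shows that $T_{uv}\ne0$.

For every link $xyz$ we have
$$T_{xy}T_{yz}=T_{xz}.\tag{1}$$
Indeed, only the rows $[f]$ with $f$ ending in $x$ matter, and for them $[fyz]=[fz]$. If this class is outside $\mathcal F$, the row vanishes on both sides. Otherwise $[fy]\in\mathcal F$ too, and the exponents add up as required.

Put $T_{yx}=T_{xy}^{\mathsf T}$ for every arc $x\to y$, and $T_{xy}=0$ if no arc joins $x$ and $y$. This is consistent since no arcs are opposite.

The values of $\xi_x$ will be the row vectors $a_x\in\{-1,1\}^{\mathcal F}$. Densities and averages refer to the uniform distribution. The function
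$$g_{xy}=g_{yx}=a_xT_{xy}a_y^{\mathsf T}$$
has average zero in each of its two arguments. The average of $a_y^{\mathsf T}a_y$ is the unit matrix. So by (1) the average of $g_{xy}g_{yz}$ over $a_y$ is $g_{xz}$, for every link $xyz$.

To a triangle with the link $xyz$, and to a fork $\{x,p,y,y'\}$, assign respectively
$$d_B=(1+g_{xy})(1+g_{yz}),\qquad d_B=(1+g_{xp})(1+g_{py}+g_{py'}+g_{yy'}).$$
For small $\varepsilon$ these are probability densities, and their product form gives the triples of the block $B$. The marginal of $d_B$ on any pair $\{s,s'\}\subset B$ is $1+g_{ss'}$. Therefore
$$e_B=d_B-1-\sum_{\{s,s'\}\subset B}g_{ss'}$$
has zero marginal on every set of at most two elements. Finally put
$$d=1+\sum_{\{s,s'\}\subset N}g_{ss'}+\sum_B e_B .$$
For small $\varepsilon$ this is a strictly positive density. Since different blocks share at most two elements, its marginal on each block $B$ is $d_B$. Its marginal $1+g_{uv}$ on $\{u,v\}$ is not constant, while the marginals of the single variables are uniform. □

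3 THE SCHEME OF A MACHINE

By a *machine* we mean a deterministic Turing machine with the cells $1,2,\dots$ and the blank symbol $\flat$. It starts in the state $q_0$ on the first cell of an empty tape, moves at every step, and never leaves the tape. It may stop in the state $q_+$ (it *accepts*) or in the state $q_-$ (it *rejects*). If it accepts, it does so on cell 2, after having visited cell 3, and with the first three cells blank.

Every Turing machine can be brought effectively into this form. It is classical that no algorithm terminates on all machines and separates the accepting ones from the rejecting ones (Rogers (1967), Ch. 7).

Following Post (1947), we first describe the computation by rewriting. The *machine letters* are

- the tape symbols and two end markers $\lambda,\rho$, which together are called *passive*;
- the *heads* $h=(q,a)$, where $q$ is a state and $a$ a tape symbol;
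- the letters $\langle h,c\rangle$, where $h$ is a head with a nonstopping state and $c$ a tape symbol;
- two further letters $\sigma$ and $i$.

Suppose the instruction for $h$ is to write $b$, move right and enter $q'$. For all tape symbols $c$ and passive letters $x\neq\rho$, $z\ne\lambda$ we introduce the *moves*
$$\begin{array}{lrcl}
\text{(R0)}& h\,\rho&\to& h\,\langle h,\flat\rangle\,\rho,\\
\text{(R1)}& h\,c\,z&\to& h\,\langle h,c\rangle\,z,\\
\text{(R2)}& x\,h\,\langle h,c\rangle&\to& x\,b\,\langle h,c\rangle,\\
\text{(R3)}& b\,\langle h,c\rangle\,z&\to& b\,(q',c)\,z.
\end{array}$$
For an instruction to move left we take the mirror images of (R1)–(R3), with $\lambda$ and $\rho$ exchanged.

Tape symbols, heads and the letters $\langle h,c\rangle$ are now taken in three copies, coloured $1,2,3$. Each move above is taken in the three colourings in which the colours increase by one modulo 3 from left to right and a changed letter keeps its colour. We add the moves
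$$\text{(S)}\quad\lambda\rho\to\lambda\sigma\rho,\quad \lambda\sigma\rho\to\lambda\,(q_0,\flat)_1\,\rho,\qquad\qquad\text{(F)}\quad \flat_1\,(q_+,\flat)_2\,\flat_3\to\flat_1\,i\,\flat_3,$$
and write $w=\flat_3$.

A *configuration* is one of the words $\lambda\rho$, $\lambda\sigma\rho$ or $\lambda AXA'\rho$, where $A,A'$ are possibly empty strings of tape symbols. Here $X$ is the letter $i$, or a head, or one of the words $h\langle h,c\rangle$, $b\langle h,c\rangle$ above, mirrored for a move to the left. The colour of a letter is its distance from $\lambda$ modulo 3.

For an instruction to move right, the following sides of moves can occur in a configuration. The mirrored cases are alike.

- If $X$ is a head: at most one left side, and right sides of (R3) or (S).
- If $X=h\langle h,c\rangle$: one left side of (R2), and right sides of (R0) or (R1).
- If $X=b\langle h,c\rangle$: one left side of (R3), and a right side of (R2).
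- If $X=i$: only the right side of (F).

Hence moves and reversed moves lead from configurations to configurations, and every configuration has at most one successor. No move shortens a word. Starting from $\lambda\rho$, the moves follow the computation of the machine.

Next we turn the moves into blocks. A move $xz\to xyz$, that is (R0) or the first move in (S), becomes the triangle with the link $xyz$.

Every other move has the form $xy_0z\to xy_1z$, and it receives a new letter $m$. For each of the two choices $y=y_0,y_1$ we take two more new letters $p,r$ and form a *square*. It consists of two forks and two triangles, with the links
$$xpy,\ xpm;\qquad yrz,\ mrz;\qquad pyr;\qquad pmr .$$
A square gives
$$xyz\sim xpyrz\sim xprz\sim xpmrz\sim xmz .$$
So the two sides of every move are equivalent. The links introduced so far are called *inner*.

Finally we take two new letters $j,k$ and five triangles with the *outer* links
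$$ikj,\qquad i\lambda k,\qquad k\rho j,\qquad \lambda k\rho,\qquad ijw .$$
Let $N$ be the set of all letters.

These blocks form a scheme. Different triangles are different sets. The eight blocks that come from one move $xy_0z\to xy_1z$ meet pairwise in at most two elements, by inspection. Each of them contains at most two machine letters, and its remaining letters occur in no block outside these eight.

No arcs are opposite, for the following reasons. An arc between two coloured letters raises the colour by one modulo 3. Inner arcs never enter $\lambda$ or leave $\rho$. For each of the letters $\sigma,i,j,k,m,p,r$, the displayed moves and links show that no letter is both its predecessor and its successor.

From now on $\mathcal K$ is the relation of this scheme, and
$$t^*=(i,j|w).$$
This triple has the same support as the triple $(i,w|j)$ of a triangle, so $t^*\notin\mathcal K$.

**Lemma 3.** *If the machine accepts, then $ij$ is equivalent to a word with the factor $iw$. If it rejects, then the class $[ij]$ is finite.*

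Proof: We always have $ij\sim ikj\sim i\lambda k\rho j\sim i\lambda\rho j$. If the machine accepts, then $\lambda\rho$ is equivalent to a configuration that begins with $\lambda\flat_1iw$. This proves the first assertion.

Let the machine reject. The moves then lead from $\lambda\rho$ to a configuration $C$ which contains $q_-$ and has no successor. Since successors are unique, the set of configurations from which the moves lead to $C$ is closed under moves and reversed moves. Its members are no longer than $C$. None of them contains $i$, because a configuration with $i$ has no successor and differs from $C$.

Let $\mathcal W$ be the set of words obtainable from $\lambda\rho$ by inner links. Each $W\in\mathcal W$ is a walk along arcs from $\lambda$ to $\rho$. In the notation of a square, the only arc into $p$ comes from $x$, and the only arc out of $r$ goes to $z$. So in $W$ every $p$ is preceded by its $x$ and every $r$ is followed by its $z$. In particular, two letters of the types $p,r$ can be adjacent only as the factor $pr$ of one square.

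Define $\pi(W)$ in three steps. Replace each factor $pr$ by the letter $m$ of its move. Erase the remaining letters of the types $p,r$. Then replace each $m$ by the letter $y_0$ of its move. The word $W$ is at most twice as long as $\pi(W)$, and all machine letters of $W$ survive in $\pi(W)$.

Rewriting $W$ by a link of a fork does not change $\pi(W)$. Rewriting by $pyr$ or $pmr$ takes place between $x$ and $z$, so it either preserves $\pi(W)$ or exchanges the factors $xy_0z$ and $xy_1z$. Rewriting by any other inner link applies a move or a reversed move to $\pi(W)$. Hence $\pi(W)$ is always a configuration leading to $C$. It follows that $\mathcal W$ is finite, that its words contain none of $i,j,k$, and that they contain $\lambda,\rho$ only at their ends.

Consider now the finite set of words
$$ij,\quad ikj,\quad i\lambda kj,\quad ik\rho j,\quad i\lambda k\rho j,\quad\text{and}\quad iWj\ \ (W\in\mathcal W).$$
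Only the first four outer links apply to the first five words, and they lead to words of the list. In $iWj$ an inner link can act only inside $W$. An outer link can act only by inserting $k$ when $W=\lambda\rho$. So the list is closed under rewriting and contains $[ij]$. □

4 MINORS AND BINARY MATROIDS

For a three–element set $J\subset N$ and $L\subset N-J$, the *minor* of a relation $\mathcal L$ at $(J|L)$ is
$$\{(x,y|K)\in\mathcal R(J);\ (x,y|K\cup L)\in\mathcal L\},$$
cf. Matúš (1997). Only minors on three elements will be used. A relation on three elements is called *split* if, with a suitable labelling, it equals
$$\{(1,2|\emptyset),\ (1,2|3),\ (1,3|\emptyset),\ (1,3|2)\}.$$
This is the relation of one variable that is independent of a dependent pair.

**Lemma 4.** *Every minor of $\mathcal K$ is split or has at most one triple.*

Proof: For a fork $\{x,p,y,y'\}$, the minor at $(\{x,y,y'\}|p)$ is split. We show that any two triples of $\mathcal K$ which appear in a common minor appear in a minor of this form. Two such triples either have the same condition and intersecting pairs, or have the same support, or have supports one of which properly contains the other.

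In the last two cases the supports share at least three elements, so both triples belong to one block. This block is a fork, and the minor is the one just named.

In the first case the common condition cannot have two elements, because such a condition determines its triple in $\mathcal K$. So we have two links with the same middle and intersecting spans. If the middle is of the type $p$ or $r$, these are the two links of a fork. The letter $k$ is the middle of two links with disjoint spans. Any other letter is the middle of some links with spans $\{p,r\}$ from different squares, and of at most one further link, which contains no letter of these types. All these spans are disjoint. □

**Lemma 5.** *For every triple $t\notin\mathcal K\cup\{t^*\}$ there is a binary linear system $\xi$ with $\mathcal K\subset[\xi]$ and $t\notin[\xi]$.*

Proof: For $S\subset N$ let $U(S)$ be the system in which all variables in $S$ equal one fair bit. Let $C(S)$ be the system in which they are uniform bits subject to having sum zero. Variables not mentioned are constant. These are the systems underlying the ascending and the descending case in Matúš (1992). A triple $(x,y|L)$ fails in $U(S)$ exactly when $x,y\in S$ and $L\cap S=\emptyset$. It fails in $C(S)$ exactly when $x,y\in S$ and its support contains $S$.

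Let $t=(u,v|K)$. Three cases are immediate.

- If $K=\emptyset$, take $U(N)$.
- If $\{u,v\}$ is not a span, take $U(\{u,v\})$.
- If the support $S$ of $t$ lies in no block, take $C(S)$.

Assume therefore that $K\neq\emptyset$, that $\{u,v\}$ is a span, and that the support of $t$ lies in a block $B$.

Let $B$ be the fork $\{x,p,y,m\}$; the forks containing $r$ are treated alike. The only spans inside $B$ are $\{x,y\}$ and $\{x,m\}$, so $t$ is $(x,y|m)$ or $(x,m|y)$. Take independent fair bits $\xi_y,\xi_m$ and put $\xi_x=\xi_p=\xi_y+\xi_m$. Then $t$ fails. A triple $(x,y|L)$ holds if $p\in L$ or $m\notin L$. If it belongs to $\mathcal K$ and $m\in L$, then its support shares three elements with $B$. It is then carried by $B$, so $p\in L$. The same applies to $(x,m|L)$. Every other triple of $\mathcal K$ has a constant variable in its pair.

Let $B$ be a triangle. Then $\{u,v\}$ consists of two adjacent letters of its link, and $K$ is the third letter. The pair $\{i,j\}$ in the link $ijw$ gives $t^*$, which is excluded. The other such pairs which are spans are
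$$\{h,\langle h,\flat\rangle\},\quad\{\langle h,\flat\rangle,\rho\},\quad\{\lambda,\sigma\},\quad\{\sigma,\rho\},\quad\{i,k\},\quad\{k,j\}.$$
Let $S$ consist of $u,v$ and the middles of all links with the span $\{u,v\}$. In the first four cases these middles are of the types $p,r$, and no two of them come from the same square. In the last two cases $S$ is $\{i,k,\lambda\}$ or $\{k,j,\rho\}$. In every case $\{u,v\}$ is the only span inside $S$, and $K\cap S=\emptyset$. So $U(S)$ satisfies $\mathcal K$ and violates $t$. □

5 THE DUAL RELATION

The first four outer links pass the dependence of $\xi_i,\xi_j$ on to $\xi_\lambda,\xi_\rho$, and thus to the computation. Their duals do not have this effect.

**Lemma 6.** *For every machine there is a system $\xi$ with rational probabilities such that $\mathcal K^\rceil\subset[\xi]$ and $(t^*)^\rceil\notin[\xi]$.*

Proof: All variables outside $\{i,j,k,\lambda,\rho\}$ will be constant. The triples of $\mathcal K$ whose pair lies in this set are
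$$(i,k|\lambda),\quad(k,j|\rho),\quad(i,j|k),\quad(\lambda,\rho|k),\quad(\lambda,\rho|\sigma).$$
Their duals therefore amount to
$$(i,k|j\cup\rho),\quad(k,j|i\cup\lambda),\quad(i,j|\lambda\cup\rho),\quad(\lambda,\rho|i\cup j),\quad(\lambda,\rho|i\cup j\cup k),\tag{2}$$
and $(t^*)^\rceil$ amounts to $(i,j|k\cup\lambda\cup\rho)$.

Consider the distributions $P=(\frac23,\frac13)$ and $Q=(\frac13,\frac23)$ on $\{0,1\}$. Let $\xi_i,\xi_j$ be independent fair bits. Let $\xi_k$ have the law $P$ if $\xi_i=\xi_j$, and the law $Q$ otherwise. Given $(\xi_i,\xi_j,\xi_k)=(a,b,c)$, toss two independent coins with the probabilities of success
$$\frac{Q(c)}{2P(c)}\ \text{ and }\ \frac12\quad\text{if }a=b,\qquad\qquad\frac12\ \text{ and }\ \frac{P(c)}{2Q(c)}\quad\text{if }a\ne b .$$
Put $\xi_\lambda=*$ if the first coin succeeds, and $\xi_\lambda=\xi_j$ otherwise. Put $\xi_\rho=*$ if the second coin succeeds, and $\xi_\rho=\xi_i$ otherwise.

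The last triple in (2) holds by construction. The fourth holds because, given $\xi_i,\xi_j$, one of the coins is independent of the pair formed by $\xi_k$ and the other coin. Further,
$$\Pr(a,b,c,\ \xi_\rho=*)=\frac{P(c)}8,\qquad \Pr(a,b,c,\ \xi_\lambda=*)=\frac{Q(c)}8 .$$
So $\xi_i,\xi_j,\xi_k$ are independent given $\xi_\rho=*$, while any other value of $\xi_\rho$ determines $\xi_i$. This gives the first triple, and the second follows in the same way. Finally,
$$\Pr(a,b,c,\ \xi_\lambda=\xi_\rho=*)=\begin{cases}Q(c)/16,&a=b,\\ P(c)/16,&a\neq b.\end{cases}$$
The sum over $c$ does not depend on $a,b$, and every other value of $(\xi_\lambda,\xi_\rho)$ determines $\xi_i$ or $\xi_j$. This gives the third triple.

For fixed $c$ the displayed matrix in $a,b$ has rank two. Hence $(i,j|k\cup\lambda\cup\rho)$ fails. □

**Theorem 1.** *From a machine one can compute a set $N$, a relation $\mathcal K$ on $N$, a triple $t^*\notin\mathcal K$ of order one and a rational probability table of a system $\eta$, with the following properties.*

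*(a) Every minor of $\mathcal K$ is split or has at most one triple.*

*(b) $[\eta]=\mathcal K^\rceil$.*

*(c) If the machine accepts, then $\mathcal K^1$ implies $t^*$. In particular $\mathcal K$ is not p–representable.*

*(d) If the machine rejects, then some strictly positive system satisfies $\mathcal K$ and violates $t^*$, and $\mathcal K$ is p–representable.*

Proof: Part (a) is Lemma 4.

By Lemma 5, (M2) and Lemma 6, every triple outside $\mathcal K^\rceil$ fails in an explicitly given rational system which satisfies $\mathcal K^\rceil$. Let $\eta$ be the independent product of these systems. Then (M1) gives (b).

Let the machine accept and let $\mathcal K^1\subset[\xi]$. Lemmas 1 and 3 give $I(\xi_i;\xi_j)\le I(\xi_i;\xi_w)$. Since $(i,w|j)\in\mathcal K^1$, we also have
$$I(\xi_i;\xi_j)=I(\xi_i;\xi_j,\xi_w)=I(\xi_i;\xi_w)+I(\xi_i;\xi_j|\xi_w).$$
The last term must vanish, which proves (c).

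Let the machine reject. Lemmas 2 and 3 give a strictly positive system which satisfies $\mathcal K$ and in which $\xi_i,\xi_j$ are dependent. Under strict positivity, $(i,w|j)$ and $(i,j|w)$ together would make $\xi_i$ independent of $(\xi_j,\xi_w)$. Hence $t^*$ fails. By (M1), the product of this system with those of Lemma 5 represents $\mathcal K$. □

6 IMPLICATION AND DUALITY

When the numbers of values are prescribed, the existence of a system with given independences and dependences is a question about polynomial equations and inequalities. It is thus decidable by Tarski (1951). We use this fact in both proofs below.

**Theorem 2.** *No algorithm decides whether a given set of triples of order one implies a given triple of order one. The same is true if only strictly positive systems are admitted. In both versions the valid implications are not recursively enumerable. It is also undecidable whether a given set of triples is the set of all triples of order one in some $[\xi]$.*

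Proof: By Theorem 1, the implication from $\mathcal K^1$ to $t^*$ is valid in both senses if the machine accepts, and invalid in both senses if it rejects. Likewise, $\mathcal K^1$ is the part of order one of some $[\xi]$ if the machine rejects, and is not if it accepts. An algorithm for any of these problems would separate the accepting machines from the rejecting ones.

The invalid implications can be enumerated by trying all numbers of values. Hence the valid ones cannot be enumerated. □

Thus Markov chains of three variables have no complete axiomatization even by an infinite, effectively given list of implications.

**Theorem 3.** *No algorithm decides, from a rational probability table of a system $\eta$, whether $[\eta]^\rceil$ is p–representable. Moreover, there is no computable function $\varphi$ with the following property: whenever $\eta$ has $n$ variables with at most $s$ values each and $[\eta]^\rceil$ is p–representable, it has a representation with at most $\varphi(n,s)$ values per variable.*

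Proof: For the system $\eta$ of Theorem 1 we have $[\eta]^\rceil=\mathcal K$. This relation is p–representable if the machine rejects and is not if it accepts, which proves the first assertion. A computable function $\varphi$ would reduce the problem to Tarski's procedure. □

By contrast, the dual of a linear matroid is represented over the same field.

7 RULES ON THREE VARIABLES

A *rule on three variables* is an implication $\mathcal A\subset\mathcal L\Rightarrow t\in\mathcal L$, where $\mathcal A\subset\mathcal R(\{1,2,3\})$ and $t\in\mathcal R(\{1,2,3\})$. A relation *obeys* it if all its minors satisfy it under all labellings. The semigraphoid axioms, intersection and composition have this form in their local versions. A relation is ascending exactly when it obeys $(1,2|\emptyset)\Rightarrow(1,2|3)$, and descending exactly when it obeys the converse.

**Definition 3.** *A set of rules on three variables is admissible if the split relation obeys it.*

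An inadmissible set would forbid placing an unrelated variable beside two dependent ones. All the rules just named are admissible.

**Theorem 4.** *For every admissible set $\Sigma$ of rules on three variables exactly one of the following holds.*

*(i) All relations obeying $\Sigma$ are ascending, or all of them are descending. Their p–representability is then decided by the ACI– or the DCI–axioms, respectively.*

*(ii) No algorithm decides whether a relation obeying $\Sigma$ is p–representable.*

Proof: The second sentence of (i) is (M3), and it excludes (ii).

Suppose that (i) fails. The relations on $\{1,2,3\}$ which obey $\Sigma$ form a family closed under intersections and permutations. It contains the two split relations in which $1$, respectively $2$, is the independent variable. Hence it contains their intersection
$$\mathcal G=\{(1,2|\emptyset),(1,2|3)\}.$$

Some relation obeying $\Sigma$ is not ascending. After relabelling, one of its minors contains $(1,2|\emptyset)$ but not $(1,2|3)$. Intersecting this minor with $\mathcal G$ shows that $\{(1,2|\emptyset)\}$ is in the family. A relation which is not descending gives $\{(1,2|3)\}$ in the same way. The intersection of these two is empty.

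So the family contains all split relations and all relations with at most one triple. By Theorem 1(a), the relation $\mathcal K$ of every machine obeys $\Sigma$. Parts (c) and (d) of that theorem now give (ii). □

8 REMARKS

A relation is a gaussoid in the sense of Lněnička, Matúš (2007) exactly when each of its minors is full, is split or has at most one triple, cf. Boege, Kahle (2020). All our relations $\mathcal K$ and $\mathcal K^\rceil$ are therefore gaussoids. So p–representability by finite–valued variables is undecidable for gaussoids, and in particular for compositional graphoids. Theorem 3 remains true for systems $\eta$ whose relation is a gaussoid.

Admissibility cannot be omitted from Theorem 4. The rules $(1,2|\emptyset)\Rightarrow(1,3|\emptyset)$ and $(1,2|3)\Rightarrow(1,3|2)$ are obeyed exactly by the relations in which membership of a triple depends only on its order. Such relations need be neither ascending nor descending. Yet they are all p–representable by (M1), because the uniform matroid of rank $s+1$ is linear over a large finite field and violates exactly the triples of order $s$.

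Implication is undecidable among the triples of any one fixed order $s\ge1$. To see this, adjoin the same $s-1$ new variables to all conditions in Theorem 2. A valid implication stays valid, by conditioning on their values. An invalid one stays invalid, by taking them constant. For $s=0$ the systems $U(\{u,v\})$ show that there are no nontrivial implications. Hence zero is the only order with a decidable implication problem.

Lemma 6 shows that our argument cannot simply be dualized. We do not know whether implication is decidable among the triples $(x,y|N-\{x,y,z\})$, which are the first step beyond the fixed–context case.
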